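# The Optimal Doubly Exponential Error Decay of Gaussian-Input Codes for Gaussian Broadcast Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Summary.** The posterior matching scheme of Truong and Yamamoto for the $M$-user Gaussian broadcast channel with feedback has Gaussian inputs and a doubly exponentially small error probability. Their criterion lets a decoder miss its target rate with vanishing probability. Under this criterion, we characterize the best double exponents of all codes with Gaussian inputs, linear or not, with common randomness allowed. For equal noise variances, the best common exponent is given by a formula in terms of the feedback capacity region. For one user it is the Schalkwijk-Kailath exponent. For the symmetric channel with equal rates it is more than $M/2$ times the Truong-Yamamoto exponent. On the symmetric channel with Gaussian-tailed inputs, forcing the decoders always to meet their rates costs at most $\log M+\log\log 2M+21$ nats of exponent, and at most a factor of two in the zero-rate limit.

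## 1. Introduction

Feedback improves both the rates and the reliability of the additive white Gaussian noise broadcast channel (AWGN-BC). Ozarow and Leung [1] established the gain in rate for two users, and larger rates or more users were treated in [2]–[4]. For the symmetric $M$-user channel with power $P$, the LQG code of Ardestanizadeh et al. [4, Theorem 2] gives each user the rate $C_L/M$, where

$$C_L=\tfrac12\log(1+P\lambda),\qquad (1+P\lambda)^{M-1}=\Big[1+\tfrac PM\lambda(M-\lambda)\Big]^M,\quad\lambda\in[1,M].\tag{1}$$

Belhadj Amor et al. [5] proved that no linear-feedback code has a larger sum-rate.

Truong and Yamamoto [6] reached the same rates by posterior matching [7] whenever a Hadamard matrix of order $M$ exists. At length $n$ and equal rates with sum $R_\Sigma<C_L$, their error probability is $\exp(-e^{nE_{\rm TY}+o(n)})$, where

$$E_{\rm TY}=\frac2M\,(C_L-R_\Sigma).\tag{2}$$

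We call such a coefficient a *double exponent*. For $M=1$, (2) is the exponent of Schalkwijk and Kailath [8]. At fixed power it tends to zero as $M$ grows.

How far can (2) be improved? The question needs a restriction on the tails of the input. Under an expected power constraint alone, rare large inputs give decay of any exponential order, for one user [9]–[12] and for a common broadcast message [13]. Posterior matching supplies a natural restriction, since every input in [6] is Gaussian. Gallager and Nakiboğlu [11] observed that the Schalkwijk-Kailath scheme is optimal within a class of linear schemes. We know of no earlier converse for the double exponent of nonlinear codes with Gaussian inputs, even for one user.

Here we prove such a converse and a matching coding theorem, under the variable-rate criterion of [6], [7] and with common randomness allowed. The answer has a simple form. Nothing is gained in the double exponent before a user can decode. After that, each channel use with signal-to-noise ratio $s$ multiplies the negative logarithm of that user's error probability by essentially $1+s$. No Gaussian-input code does better, and *all users can obtain this factor from the same channel use*. In particular, the division by $M$ in (2) is unnecessary. We also give two fixed-rate codes with Gaussian-tailed inputs for the symmetric channel, although we do not find the exact fixed-rate optimum.

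Several ideas come from earlier work. Following a data phase by a confirmation phase is due to Schalkwijk and Barron [14] and Yamamoto and Itoh [15]. Sending large amplitudes on rare events is the mechanism of [9]–[13]. The lower bound in [11], which is of tower type, is the closest precedent for our converse. Section 7 uses number field lattices as Vehkalahti and Luzzi [17] did for fading channels.

Section 2 fixes the model, and Section 3 describes the coding scheme. Section 4 proves the lower bound and shows that the scheme meets it. The formula for equal noise variances is stated in Section 5 and proved in Section 6. Section 7 treats fixed-rate decoding.

## 2. Channel Model and Preliminaries

### 2.1 Mathematical Notations

Logarithms are natural. We write $h$ for the binary entropy, $D(\cdot\|\cdot)$ for relative entropy, and $Q$ for the standard normal tail function. For $a,b>0$ we have $Q(a)\le e^{-a^2/2}$ and

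$$Q(a)Q(b)\le Q\big(\sqrt{a^2+b^2}\big).\tag{3}$$

Indeed, the quadrant $\{x>a,\ y>b\}$ lies in the half-plane $\{ax+by>a^2+b^2\}$.

The next lemma moves prescribed rare events into the upper tail of a Gaussian variable without changing its law.

**Lemma 1.** *Let $V\sim\mathcal N(0,1)$, and let $B_1,\dots,B_j$, $j\le M$, be events with $\mathbb P(B_i)\le Q(a_i)/M$. From $V$, the indicators of these events, and independent randomness, one can form $X\sim\mathcal N(0,1)$ such that $X\ge a_i$ on $B_i$ for each $i$, and $\mathbb P(X\ne V)\le2\sum_i\mathbb P(B_i)$.*

*Proof.* Order the events so that $a_1\ge\dots\ge a_j$. Put $\pi_0=0$ and $\pi_i=\mathbb P(B_1\cup\dots\cup B_i)$, so that $\pi_i\le Q(a_i)$. Let $B=\bigcup_iB_i$ and $G=\{Q(V)<\pi_j\}$. These two events have equal probability. Define $X$ as follows.

- On $B_i\setminus\bigcup_{l<i}B_l$, let $Q(X)$ be uniform on $(\pi_{i-1},\pi_i)$.
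- On $G\setminus B$, draw $X$ from the law of $V$ given $B\setminus G$.
- Elsewhere, let $X=V$.

The three cases contribute to the law of $X$ exactly what $G$, $B\setminus G$ and $(B\cup G)^c$ contribute to the law of $V$. The other two claims follow from the construction. ∎

### 2.2 AWGN-BCs with Feedback

At time $t=1,\dots,n$, user $m\in\{1,\dots,M\}$ receives

$$Y_t^{(m)}=X_t+Z_t^{(m)}.$$

The noise vectors $\mathbf Z_t$ are i.i.d. $\mathcal N(0,\mathbf K)$ with $K_{mm}=\sigma_m^2>0$. This includes the common-plus-individual noise model of [6]. The channel is *symmetric* if $\mathbf K=\mathbf I$. We write $\mathbf Y^{k(m)}$ for the first $k$ outputs of user $m$.

The message points $\Theta_1,\dots,\Theta_M$ are independent and uniform on $(0,1)$. All terminals share a random variable $U$, and the encoder may also randomize privately. Let $\Omega$ collect the messages and this randomness. Noiseless feedback reveals the past noise, so an encoder has the form

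$$X_t=g_t(\Omega,\mathbf Z_1,\dots,\mathbf Z_{t-1}).$$

It may depend on $n$. From $(U,\mathbf Y^{n(m)})$, user $m$ computes an interval $\Delta_m$. Its error probability is $p_m=\mathbb P(\Theta_m\notin\Delta_m)$.

A code is *Gaussian* if $X_t\sim\mathcal N(0,P_t)$ for each $t$. Only the marginal laws are restricted. More generally, a code is *Gaussian-tailed* if

$$\mathbb E\exp\Big(\frac{\theta X_t^2}{2P_t}\Big)\le(1-\theta)^{-1/2}\qquad(0<\theta<1)\tag{4}$$

for each $t$, where $P_t=0$ means $X_t=0$. Gaussian codes satisfy (4) with equality. Letting $\theta\to0$ shows that (4) implies $\mathbb EX_t^2\le P_t$. By Jensen's inequality, a sufficient condition for (4) is

$$\mathbb E\exp\big(X_t^2/(2P_t)\big)\le\sqrt e.\tag{5}$$

In both classes, the power constraint is $\limsup_n\frac1n\sum_tP_t\le P$.

All rates are positive throughout, and $R_\Sigma=\sum_mR_m$. A sequence of intervals $\Delta_m$ *has rate* $R_m$ if

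$$\mathbb P\big(|\Delta_m|>e^{-n(R_m-\epsilon)}\big)\to0\quad\text{for every }\epsilon>0.$$

As in [6], [7], a decoder may thus output a long interval, in effect an erasure, with vanishing probability. A pair $(\mathbf R,\mathbf E)$ is *achievable* if some sequence of codes meets the power constraint and, for every $m$, has rate $R_m$, has $p_m\to0$, and satisfies

$$\liminf_{n\to\infty}\frac1n\log\log\frac1{p_m}\ge E_m.$$

Finally, $\mathcal C(P)$ denotes the ordinary feedback capacity region, with no tail restriction. Thus $\mathbf R\in\mathcal C(P)$ means that for every $\epsilon>0$ there is a code of some length $l$, possibly randomized, with uniform discrete messages of sizes at least $e^{l(R_m-\epsilon)}$, error probabilities at most $\epsilon$, and expected average power at most $P+\epsilon$.

## 3. An Alarm Coding Scheme for AWGN-BCs with Feedback

The scheme modifies a given Gaussian encoder $(g_t)$ for which user $m$ has an early decoder at a time $k_m\le n$. Fix $\eta\in(0,1)$ and put $s_{m,t}=P_t/\sigma_m^2$. Call $t$ *active for user $m$* if $t>k_m$ and $s_{m,t}\ge\eta$.

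User $m$ forms a tentative interval $\tilde\Delta_m$ at time $k_m$ and may raise an alarm afterwards. For $t\ge k_m$, let $B_{m,t}$ be the event that $\Theta_m\notin\tilde\Delta_m$ and user $m$ has raised no alarm up to time $t$. Through the feedback, the encoder knows whether this event has occurred.

### 3.1 Encoding Scheme

**Initialization for user $m$ at $t=k_m$.** Define a deterministic level $a_{m,k_m}$ by

$$Q(a_{m,k_m})=M\big[\mathbb P(B_{m,k_m})+1/n\big].\tag{6}$$

**Recursion at each time $t$.**

- The encoder computes the original input $V_t=g_t(\Omega,\mathbf Z_1,\dots,\mathbf Z_{t-1})\sim\mathcal N(0,P_t)$. If $t$ is active for nobody, it sends $X_t=V_t$.
- Otherwise, it applies Lemma 1 to $V_t/\sqrt{P_t}$, with the events $B_{m,t-1}$ and levels $a_{m,t-1}$ of the users for whom $t$ is active. After rescaling, it sends $X_t\sim\mathcal N(0,P_t)$ such that, for each of these users,

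$$X_t\ge\sqrt{P_t}\,a_{m,t-1}\quad\text{on }B_{m,t-1}.\tag{7}$$

- The levels of these users are updated as follows, and the other levels stay unchanged:

$$a_{m,t}=a_{m,t-1}\sqrt{1+(1-\eta)^2s_{m,t}}.\tag{8}$$

Section 4 verifies that, for large $n$, the levels are well defined and positive and Lemma 1 applies.

### 3.2 Decoding Scheme

- At time $k_m$, user $m$ applies its early decoder to the outputs actually received and obtains $\tilde\Delta_m$.
- At each of its active times, it raises an alarm if $Y_t^{(m)}>\eta\sqrt{P_t}\,a_{m,t-1}$.
- At time $n$, it outputs $(0,1)$ if it has raised an alarm, and $\tilde\Delta_m$ otherwise.

## 4. Error Analysis and a Matching Lower Bound

Define

$$\Gamma_m(k)=\sum_{t=k+1}^n\log(1+s_{m,t}).$$

**Theorem 1.** *Consider any Gaussian-tailed code of length $n$, a user $m$, a time $0\le k\le n$, and $r>0$. Let $\Theta_m'$ be a conditionally independent copy of $\Theta_m$ given $(U,\mathbf Y^{k(m)})$, and put*

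$$q=\mathbb P(|\Theta_m-\Theta_m'|>r)-\mathbb P(|\Delta_m|>r)-p_m.$$

*If $q>0$, then*

$$p_m\ge\exp\Big(-\frac{2n^2e^{\Gamma_m(k)}+\log2}{q}\Big).\tag{9}$$

**Theorem 2.** *Let $\mathbf K$ be arbitrary and let all $E_m>0$. Then $(\mathbf R,\mathbf E)$ is achievable by Gaussian codes if and only if there are Gaussian encoders meeting the power constraint and times $k_m=k_m(n)\le n$ such that, for every $m$:*

*(i) from $(U,\mathbf Y^{k_m(m)})$, user $m$ can compute an interval of rate $R_m$ that contains $\Theta_m$ with probability tending to one;*

*(ii) $\liminf_n\Gamma_m(k_m)/n\ge E_m$.*

*Moreover, the encoders of any Gaussian-tailed codes achieving $(\mathbf R,\mathbf E)$ satisfy (i) and (ii) for suitable $k_m$.*

**Remark 1.** The rate in (i) is still normalized by $n$. Condition (ii) involves only the noise variance of user $m$. Hence the users compete for the channel while their data are being sent, but not while their decisions are being confirmed.

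*Proof of Theorem 1.* We couple two runs of the encoder that user $m$ cannot distinguish. Write $H_t=(\Omega,\mathbf Z_1,\dots,\mathbf Z_t)$, and let $\mu_t$ be its true law.

The primed run has the true law up to time $n$. For the unprimed run, use fresh randomness to draw $H_k$ from its conditional law given $(U,\mathbf Y^{k(m)})$, evaluated at the primed values. Then $H_k\sim\mu_k$, and $(\Theta_m,\Theta_m')$ has the law in the statement. For $t>k$, drive the unprimed run with the noise

$$\mathbf Z_t=\mathbf Z_t'+(X_t'-X_t)\,\mathbf K\mathbf e_m/\sigma_m^2,$$

where $\mathbf e_m$ is the $m$th unit vector. User $m$ has the same observations in both runs, so it outputs the same interval.

Let $\nu_t$ be the law of the unprimed $H_t$, and put $d_t=\sqrt{2D(\nu_t\|\mu_t)}$. Thus $d_k=0$. Given both pasts, $\mathbf Z_t$ is a shifted Gaussian whose relative entropy from $\mathcal N(0,\mathbf K)$ is $(X_t'-X_t)^2/(2\sigma_m^2)$. This also holds for singular $\mathbf K$, since the shift lies in its range. The chain rule and convexity give

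$$d_t^2\le d_{t-1}^2+\mathbb E(X_t'-X_t)^2/\sigma_m^2.\tag{10}$$

We have $\mathbb E(X_t')^2\le P_t$. For $P_t>0$, let $v=\mathbb EX_t^2/P_t$ in the unprimed run. The Donsker-Varadhan inequality and (4) give

$$\theta v\le d_{t-1}^2-\log(1-\theta)\qquad(0<\theta<1).$$

If $v>1$, the choice $\theta=1-1/v$ yields

$$d_{t-1}^2\ge v-1-\log v\ge(\sqrt v-1)^2.$$

So $\sqrt v\le1+d_{t-1}$ in every case. By (10) and Minkowski's inequality,

$$d_t^2\le d_{t-1}^2+s_{m,t}(d_{t-1}+2)^2\le(1+s_{m,t})(d_{t-1}+2)^2.$$

This is also true when $P_t=0$. Induction gives $d_n\le2ne^{\Gamma_m(k)/2}$, that is,

$$D(\nu_n\|\mu_n)\le2n^2e^{\Gamma_m(k)}.$$

Suppose that the common interval contains $\Theta_m'$, has length at most $r$, and $|\Theta_m-\Theta_m'|>r$. Then it misses $\Theta_m$. Hence the error event has probability at least $q$ under $\nu_n$, while it has probability $p_m$ under $\mu_n$. Data processing gives $D(\nu_n\|\mu_n)\ge q\log(1/p_m)-\log2$, and (9) follows. ∎

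*Proof of Theorem 2.*

**Necessity.** Take Gaussian-tailed codes achieving $(\mathbf R,\mathbf E)$. Let $k_m$ be the least $k$ such that

$$\Gamma_m(k)\le\log\log(1/p_m)-3\log n.$$

It exists for large $n$, because $\Gamma_m(n)=0$ and $E_m>0$.

Apply Theorem 1 with $k=k_m$ and $r=e^{-n(R_m-\epsilon)}$. It gives $q\le2/n+o(1)$, so $\mathbb P(|\Theta_m-\Theta_m'|>r)\to0$. This remains true if $\epsilon$ tends to zero slowly with $n$. User $m$ can generate $\Theta_m'$ from $(U,\mathbf Y^{k_m(m)})$ and an independent seed. Fix a seed that performs at least as well as the average. The interval of radius $r$ around $\Theta_m'$ then satisfies (i).

Since $R_m>0$, (i) forces $k_m\ge1$ for large $n$. By the minimality of $k_m$ and the bound $P_{k_m}=O(n)$,

$$\Gamma_m(k_m)\ge\log\log(1/p_m)-O(\log n).$$

This is (ii).

**Sufficiency.** Apply the scheme of Section 3. We first show that, as long as the levels are well defined and positive,

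$$\mathbb P(B_{m,t})\le Q(a_{m,t})/M\qquad(t\ge k_m).\tag{11}$$

This is the hypothesis needed for Lemma 1. It holds at $t=k_m$ by (6), and nothing changes at an inactive time. At an active time, (7) shows that $B_{m,t}$ requires both $B_{m,t-1}$ and

$$Z_t^{(m)}\le-(1-\eta)\sqrt{P_t}\,a_{m,t-1}.$$

These two events are independent. By (3) and (8),

$$\mathbb P(B_{m,t})\le\frac1MQ(a_{m,t-1})\,Q\big((1-\eta)\sqrt{s_{m,t}}\,a_{m,t-1}\big)\le\frac1MQ(a_{m,t}).$$

Next we show that alarms and modified inputs are rare. Put

$$\phi(a)=\sum_{j\ge0}Q\Big(a\,\eta\sqrt{\eta/2}\,\big[1+(1-\eta)^2\eta\big]^{j/2}\Big),$$

so that $\phi(a)\to0$ as $a\to\infty$. By (8) and (11), the sum of $\mathbb P(B_{m,t-1})$ over the active times of user $m$ is at most $\phi(a_{m,k_m})$. Up to time $k_m$, only users with earlier decoding times can cause $X_t\ne V_t$. Lemma 1 and (i) therefore give

$$\mathbb P(B_{m,k_m})\le o(1)+2\sum_{j:\,k_j<k_m}\phi(a_{j,k_j}).$$

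By (6) and induction over the users in increasing order of $k_m$, all initial levels are well defined for large $n$ and tend to infinity. Consequently, with probability tending to one, no input is modified.

Because $X_t$ is exactly Gaussian, $Y_t^{(m)}\sim\mathcal N(0,P_t+\sigma_m^2)$. At an active time, $s_{m,t}/(1+s_{m,t})\ge\eta/2$. So user $m$ raises an alarm with probability at most $\phi(a_{m,k_m})\to0$, and its final interval has rate $R_m$.

Finally, $p_m=\mathbb P(B_{m,n})\le\exp(-a_{m,n}^2/2)$. Each inactive time after $k_m$ contributes less than $\eta$ to $\Gamma_m(k_m)$. Thus (8) gives, for large $n$,

$$\log a_{m,n}^2\ge\Gamma_m(k_m)+2n\log(1-\eta)-n\eta.$$

Letting $\eta$ tend to zero slowly with $n$ and using (ii) completes the proof. ∎

## 5. $M$-user AWGN-BCs with Equal Noise Variances

For $\mathbf R\in\mathcal C(P)$, let $E^*(\mathbf R)$ be the supremum of the $E$ for which $(\mathbf R,(E,\dots,E))$ is achievable by Gaussian-tailed codes.

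**Theorem 3.** *Let $\sigma_1^2=\dots=\sigma_M^2=1$, with arbitrary noise correlations. For $\mathbf R\in\mathcal C(P)$,*

$$E^*(\mathbf R)=\sup\,(1-\tau)\log(1+P''),\tag{12}$$

*where the supremum is over $0<\tau\le1$ and $P',P''\ge0$ such that*

$$\mathbf R\in\tau\,\mathcal C(P'),\qquad\tau P'+(1-\tau)P''\le P.$$

*The value is unchanged if only Gaussian codes are allowed.*

The proof is given in Section 6. We do not evaluate $\mathcal C(P')$ here, but known bounds on it give explicit results.

**Corollary 1.** *On the symmetric channel, every $\mathbf R\in\mathcal C(P)$ satisfies $E^*(\mathbf R)\le\log(1+P)$ and*

$$\log(1+P)-2R_\Sigma\le E^*(\mathbf R)\le\log(1+P)-2R_\Sigma+\log M.\tag{13}$$

*For equal rates with $R_\Sigma<C_L$,*

$$E^*(\mathbf R)\ge\Big(1-\frac{R_\Sigma}{C_L}\Big)\log(1+P)>\frac M2E_{\rm TY}.\tag{14}$$

*Proof.* By concavity,

$$\tau\log(1+P')+(1-\tau)\log(1+P'')\le\log(1+P).$$

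This gives the first claim. The cut-set bound

$$2R_\Sigma\le\tau\log(1+MP')\le\tau\log(1+P')+\log M$$

then gives the upper bound in (13).

For the lower bounds take $P'=P''=P$. Time sharing allows $\tau=2R_\Sigma/\log(1+P)$ when this is at most one, and otherwise the lower bound in (13) is trivial. The LQG code allows $\tau=R_\Sigma/C_L$.

The strict inequality in (14) is equivalent to $C_L<\log(1+P)$. With $x=P\lambda$, equation (1) gives

$$\frac{x^2}{P(1+x)}=M\big[1-(1+x)^{-1/M}\big]\le\log(1+x)\le\frac x{\sqrt{1+x}}.$$

Hence $P\ge x/\sqrt{1+x}>\sqrt{1+x}-1$, as required. ∎

**Remark 2.** For $M=1$, the two sides of (13) agree. So no Gaussian-tailed code improves on the Schalkwijk-Kailath exponent, even with erasures. For every $M\ge2$, (14) shows that the exponent (2) is not optimal. For example, let $M=8$ and $P=10$. As the rates tend to zero, $E_{\rm TY}$ tends to about $0.42$, while $E^*$ tends to $\log11\approx2.40$.

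## 6. Proof of Theorem 3

We first show that Gaussian inputs cost nothing in rate, even if the best feedback codes are nonlinear.

**Lemma 2.** *If $\mathbf R\in\mathcal C(P')$, there are Gaussian codes of every length $k$ with constant input variance $P'+o(1)$, discrete messages of sizes $e^{k(R_m-o(1))}$, and error probabilities $o(1)$.*

*Proof.* Take an inner code of length $l$ as in the definition of $\mathcal C(P')$, with parameter $\epsilon$. Use $J>l$ rounds, each of $lN+1$ channel uses. In each of the first $J-l+1$ rounds, start $N$ independent copies of the inner code, with independent uniform messages. In every round the encoder does the following.

- It places the next input of each unfinished copy in a preassigned position among the first $lN$ coordinates of a vector $\mathbf v$. Unused positions are zero.
- It draws a fresh $\chi$ distributed as the squared norm of an $\mathcal N(0,(P'+2\epsilon)\mathbf I_{lN+1})$ vector. It chooses the last coordinate so that $\|\mathbf v\|^2=\chi$. If this is impossible, an *overflow* occurs and it uses $\mathbf v=(0,\dots,0,\sqrt\chi)$.
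- It sends $\mathbf O\mathbf v$, where $\mathbf O$ is a fresh uniformly distributed orthogonal matrix contained in $U$.

The transmitted vector is exactly $\mathcal N(0,(P'+2\epsilon)\mathbf I)$.

Each user multiplies its received vector by $\mathbf O^T$, and the encoder runs the copies with the correspondingly rotated noise. Applying the same rotation in time at all users preserves the joint law of the noises. So, apart from overflows, we have independent runs of the inner code over the original channel.

A round contains at most one group of $N$ copies at each of the $l$ stages. Their total expected energy is at most $lN(P'+\epsilon)$. For fixed $J$, the weak law of large numbers shows that the probability of any overflow tends to zero as $N\to\infty$.

For user $m$, the copies form a discrete memoryless channel from the inner message to its estimate. By Fano's inequality, its mutual information under the uniform input is at least $(1-\epsilon)l(R_m-\epsilon)-h(\epsilon)$. Give the users independent outer codebooks with i.i.d. uniform entries, contained in $U$. This keeps the inner messages independent and uniform. Shannon's random coding theorem gives vanishing error at all rates below

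$$\frac{J-l+1}{J}\big[(1-\epsilon)(R_m-\epsilon)-h(\epsilon)\big].$$

All large lengths are obtained by padding with fewer than $Jl$ Gaussian symbols. Taking $J$ large for each $\epsilon$, and letting $\epsilon\to0$ slowly with $k$, proves the lemma. ∎

**Achievability.** Take $(\tau,P',P'')$ feasible in (12), and let $k=\lceil\tau n\rceil$. Apply Lemma 2 to $\mathbf R/\tau$, and let $N_m$ be the message sizes. Send $W_m=\lceil N_m\Theta_m\rceil$ in the first $k$ uses, followed by independent $\mathcal N(0,P'')$ symbols. The decoded cells of $(0,1)$ satisfy (i) of Theorem 2, and (ii) holds with $E_m=(1-\tau)\log(1+P'')$. If this value is positive, Theorem 2 shows that Gaussian codes achieve it. If it is zero, the unmodified code suffices.

**Converse.** Suppose that Gaussian-tailed codes achieve a common exponent $E>0$. Take the times $k_m$ from Theorem 2 and put $k=\max_mk_m$. The functions $\Gamma_m$ coincide, so (i) and (ii) hold at time $k$ for all users.

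Pass to a subsequence on which $k/n\to\tau$ and $\frac1n\sum_{t\le k}P_t\to A$. Jensen's inequality and (ii) give

$$E\le(1-\tau)\log\Big(1+\frac{P-A}{1-\tau}\Big),\tag{15}$$

where the right side means zero at $\tau=1$. In particular, $\tau<1$.

For small $\epsilon>0$, let $N_m=\lceil e^{n(R_m-2\epsilon)}\rceil$ and $W_m=\lceil N_m\Theta_m\rceil$. Regard the position of $\Theta_m$ within its cell as private randomness. With probability tending to one, $\Theta_m$ is farther than $e^{-n(R_m-\epsilon)}$ from the ends of its cell. So by (i), user $m$ recovers $W_m$ at time $k$ with vanishing error.

The single-user converse excludes $\tau=0$, because $x\log(1+c/x)\to0$ as $x\to0$. Hence $\mathbf R/\tau\in\mathcal C(A/\tau)$. Thus $P'=A/\tau$ and $P''=(P-A)/(1-\tau)$ are feasible in (12), and (15) completes the proof. ∎

## 7. Fixed-Rate Decoding for Symmetric AWGN-BCs

Define $E_{\rm fix}(\mathbf R)$ like $E^*(\mathbf R)$, but require each $|\Delta_m|$ to be deterministic, so that erasures are impossible. By Lemma 2 and the definitions, $0\le E_{\rm fix}\le E^*$ on $\mathcal C(P)$.

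**Theorem 4.** *Consider the symmetric channel with any number $M$ of users.*

*(a) Suppose that $\tau=2R_\Sigma/\log(1+P)<1$ and that $\delta\in(0,\frac12)$ satisfies $\log2-h(\delta)=R_\Sigma/(1-\tau)$. Then*

$$E_{\rm fix}(\mathbf R)\ge(1-\tau)\,\delta\log(1+P).$$

*(b) For every $\mathbf R\in\mathcal C(P)$,*

$$E_{\rm fix}(\mathbf R)\ge\log(1+P)-2R_\Sigma-\log\log2M-21.$$

**Remark 3.** By Corollary 1, part (a) gives $\liminf E_{\rm fix}/E^*\ge1/2$ as $R_\Sigma\to0$, for all $M$ and $P$. Part (b) gives

$$E^*-E_{\rm fix}\le\log M+\log\log2M+21$$

at every power and rate. The two codes below are Gaussian-tailed, but not exactly Gaussian.

*Proof.* Both codes deliver the whole tuple $W=(\lceil N_m\Theta_m\rceil)_{m\le M}$, where $N_m=\lceil e^{nR_m}\rceil$, to every user. Both use $P_t=P$.

**(a)** Fix $P'<P$ and $\delta'<\delta$, take $\tau'>\tau$ close enough to $\tau$, and put $k=\lceil\tau'n\rceil$. In the first $k$ uses, send $W$ with an i.i.d. $\mathcal N(0,P)$ codebook. The rate is below the single-user capacity. So the event $F$ that some user decodes wrongly has probability at most $e^{-cn}$, for some $c>0$ and large $n$.

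Let $I=W$ on $F$, and $I=\mathrm{ok}$ otherwise. By the Gilbert bound, the possible values $i$ of $I$ can be given words $\mathbf u(i)\in\{\pm1\}^{n-k}$ at mutual Hamming distance at least $\delta'(n-k)$. For $t>k$, send

$$X_t=\sqrt{P'}\,u_t(I)\,\rho_t,\qquad\rho_t^2=cn\,1\{I\ne\mathrm{ok}\}+\sum_{k<j<t}\sum_{m=1}^M\big(|Z_j^{(m)}|-n^{1/4}\big)_+^2.$$

For a standard normal $Z$, we have $\xi_n=\mathbb E[e^{P'Z^2/(2P)};\,|Z|>n^{1/4}]=o(1/n)$. By independence,

$$\mathbb E\,e^{P'\rho_{n+1}^2/(2P)}\le(1+e^{-cn/2})(1+\xi_n)^{Mn}\le\sqrt e\tag{16}$$

for large $n$. Since $\rho_t$ is nondecreasing, (5) holds.

An *explanation* of a user's outputs after time $k$ is a value $i$ together with a noise array that produces those outputs. Take two explanations with $i\ne i'$, and put $S_t=\rho_t+\rho_t'$. Then $S_t$ is nondecreasing and $S_{k+1}\ge\sqrt{cn}$. Whenever $u_t(i)\ne u_t(i')$, the two noise values at this user satisfy $|z_t|+|z_t'|\ge\sqrt{P'}S_t$. Minkowski's inequality then gives

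$$S_{t+1}^2\ge S_t^2+\big(\sqrt{P'}S_t-2n^{1/4}\big)_+^2\ge\big(1+P'-o(1)\big)S_t^2,$$

uniformly over explanations. Thus $S_{n+1}\ge2T$ for a deterministic $T$ with

$$\tfrac1n\log T^2\to(1-\tau')\,\delta'\log(1+P').$$

At most one value $i$ therefore has an explanation with $\rho_{n+1}<T$. The user selects that value. It keeps its first decision if the value is "ok" or if there is none. An error requires the true $\rho_{n+1}$ to be at least $T$. By (16), this has probability at most $\sqrt e\,\exp(-P'T^2/(2P))$. Letting $(P',\delta',\tau')\to(P,\delta,\tau)$ proves (a).

**(b)** We may assume that the claimed bound is positive. We use Martinet's theorem [16] (see also [17]): there is an infinite tower of totally real number fields, each quadratic over the preceding one, in which the field of degree $d$ has discriminant at most $1059^d$.

For large $n$, choose such a field with $n\le d\le2n$. Its ring of integers embeds in $\mathbb R^d$ as a lattice of covolume at most $1059^n$. The product of the coordinates of a nonzero lattice point is a nonzero integer.

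Define $L$ by $L^n=1059^n\prod_mN_m$. By averaging, some translate of the lattice has at least $\prod_mN_m$ points in $[0,L]^n\times[0,1]^{d-n}$. Assign distinct points $\mathbf v(w)$ to the message tuples, and put $u_t(w)=\frac34+v_t(w)/(4L)$ for $t\le n$. The last $d-n$ coordinate differences are at most one in absolute value. Hence

$$u_t(w)\in[\tfrac34,1],\qquad\prod_{t=1}^n|u_t(w)-u_t(w')|\ge(4L)^{-n}\quad(w\ne w').\tag{17}$$

Let $G_1=1$, and let $G_{t+1}$ be the least element of $\{1,2,4,\dots\}$ that is at least $\max_m|Z_t^{(m)}|$. Send

$$X_t=b\,u_t(W)\,G_t,\qquad b^2=\frac P{16\log2M}.$$

Since $G_{t+1}\le\max\{1,2\max_m|Z_t^{(m)}|\}$ and $\mathbb Ee^{Z^2/4}=\sqrt2$, we have

$$\mathbb Ee^{G_t^2/16}\le e^{1/16}\sqrt2\,M\le2M.$$

Jensen's inequality with the exponent $1/(2\log2M)<1$ now gives (5).

An explanation of the outputs $y_1,\dots,y_n$ is now a tuple $w$ together with powers of two $G_1=1,G_2,\dots,G_{n+1}$ such that

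$$|y_t-b\,u_t(w)G_t|\le G_{t+1}\quad\text{for all }t.$$

The true values form an explanation. Take two explanations with $w\ne w'$, and put $\bar G_t=\max\{G_t,G_t'\}$. Then

$$2\bar G_{t+1}\ge b\,|u_t(w)G_t-u_t(w')G_t'|\ge b\,|u_t(w)-u_t(w')|\,\bar G_t.$$

The last step is an equality if $G_t=G_t'$. Otherwise, the middle absolute value is at least $(\frac34-\frac12)\bar G_t$, while $|u_t(w)-u_t(w')|\le\frac14$. Multiplying over $t$ and using (17), we get

$$\bar G_{n+1}\ge T,\qquad T=\big(b/(8L)\big)^n.$$

So at most one tuple has an explanation with $G_{n+1}<T$. The user selects it, and guesses if there is none. For $T>1$, an error requires $\max_m|Z_n^{(m)}|>T/2$, which has probability at most $2Me^{-T^2/8}$. Finally,

$$\tfrac1n\log T^2\to\log P-2R_\Sigma-\log\log2M-\log(1024\cdot1059^2).$$

The last constant is less than $20.9$. Positivity of the claimed bound forces $P>e^{20}$, so $\log P>\log(1+P)-0.1$. This proves (b). ∎

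## 8. Conclusion

Under the variable-rate criterion of posterior matching, and with common randomness allowed, the double exponents of Gaussian-input codes are determined by how early the users can decode and by the power that remains afterwards. For equal noise variances this gives (12). The Truong-Yamamoto exponent is optimal in this class for one user, and it can be improved by a factor greater than $M/2$ on the symmetric channel. Whether $E_{\rm fix}=E^*$ for $M\ge2$ is left open.
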